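# A short proof that best-response dynamics converge in generic games of perfect information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Xu's theorem that, in a finite generic extensive-form game of perfect information, every trajectory of the continuous-time best-response dynamic converges to a Nash equilibrium component. The proof allows chance moves, mixed best responses and arbitrary initial states, and it shows that the gain from deviating at time $t$ is $O(e^{-t})$. A compactness argument then yields Xu's second main result for the same games: if errors in responding are small enough, the state is near the set of Nash equilibria for most of the time.

*JEL classification:* C73, D83.

*Keywords:* Best-response dynamics, fictitious play, perfect information, Nash equilibrium components, approximate best responses.

## 1 Introduction

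Under a *best-response dynamic*, each player shifts probability at a constant rate towards strategies that are optimal against the current state (Gilboa and Matsui, 1991; Hofbauer, 1995). Up to a change of clock, this is Brown's (1951) fictitious play in continuous time. It does not lead to equilibrium in every game, so one looks for classes of games in which it does.

Generic games of perfect information are a natural candidate. For these games, Cressman and Schlag (1998) prove convergence of interior trajectories of the replicator dynamic. Hendon, Jacobsen and Sloth (1996) and Cressman (2003, Theorem 8.2.9) prove convergence for versions of discrete-time fictitious play. Cressman left the continuous-time best-response dynamic as an open problem, and Xu (2013, 2016) settled it. Our purpose is to simplify the proofs of Xu's two main results. All comparisons and numbered references concern the working paper, Xu (2013); we have not examined the proofs in the journal version.

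**Main Result 1:** *In a finite generic game of perfect information, with or without chance moves, every best-response trajectory approaches a single Nash equilibrium component.*

We give each pure strategy a *weight*, equal to $e^t$ times its probability at time $t$. A weight never falls, and it rises only when the strategy is a best response. Call a strategy *persistent* if its weight tends to infinity. One backward induction shows that all profiles of persistent strategies have the same outcome. The remaining strategies can absorb only a bounded amount of weight, so each player has a persistent best response in every late time interval of length about $e^{-t}$. Hence the gain from deviating tends to zero.

The weights are the cumulative counts of fictitious play. The plan of discarding what fades away and arguing backwards on the rest is also not ours. It appears in Cressman and Schlag (1998), and the closest precedent for our induction is Xu's Lemma 3.5, which compares two plays whose moves are used for an infinite amount of time. We simplify the argument in two places. First, we classify whole strategies by weight instead of classifying moves by time of use, which reduces the control of conditional probabilities to one inequality. Second, we obtain the equilibrium property by counting weight. This replaces Xu's Lemmata 3.6, 3.7 and A.2–A.4, along with the analysis of excursions that completes that proof. Chance moves, for which Xu states the result in a remark, need no separate treatment.

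**Main Result 2:** *In the same games, if every response is sufficiently close to optimal, then over any long enough horizon the state is near the set of Nash equilibria for all but a small fraction of the time.*

Xu proves this by a separate induction on the game, using two operations on trees. We deduce it from Main Result 1 with no further use of the tree. The principle that perturbed trajectories spend most of their time near the recurrent points of the unperturbed system is familiar from Benaïm and Schreiber (2000) and Faure and Roth (2013). We prove the elementary case that we need, cutting time into blocks in the manner of Katznelson and Weiss (1982).

## 2 The Model

A game $\Gamma$ of perfect information is played on a finite rooted tree. Each non-terminal node belongs either to one of the players $1,\dots,k$ or to chance, and each terminal node carries a payoff for every player. Chance moves of probability zero are deleted. We write $\Gamma_n$ for the subgame rooted at node $n$.

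A pure strategy of player $i$ *allows* node $n$ if it moves towards $n$ at each node of $i$ that precedes $n$. As in Xu (2013), we work with *quasi-strategies*, which record a player's moves only at those of her nodes that she allows. We call them simply strategies. The proofs apply unchanged to full pure strategies.

Let $B^i$ be the set of strategies of player $i$. We use two facts about the tree.

1. A pure profile $b=(b^1,\dots,b^k)$ *reaches* $n$, meaning that it does so with positive probability, if and only if every $b^j$ allows $n$. The probability is then the product $p_n>0$ of the chance probabilities on the path to $n$.
2. If $b^i$ and $c^i$ both allow $n$, then following $c^i$ in $\Gamma_n$ and $b^i$ elsewhere is again a strategy that allows $n$.

The state space is $X=\prod_i\Delta(B^i)$ with the supremum norm. We write $d(x,S)$ for the distance from $x$ to a set $S$, and $S[\epsilon]=\{x\in X:d(x,S)\le\epsilon\}$. The *outcome* of $x\in X$ is the distribution it induces on terminal nodes, and $u^i(x)$ is the expected payoff of player $i$.

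The game is *generic* if any two pure profiles with different outcomes give each player different payoffs. This is the assumption in Xu (2013, Section A.2). Without chance moves, it says that no player is indifferent between two terminal nodes.

Let $BR^i(x)\subseteq B^i$ be the set of pure best responses to $x^{-i}$, and let
$$r^i(x)=\max_{b\in B^i}u^i(b,x^{-i})-u^i(x)$$
be the gain from deviating. The functions $u^i$ and $r^i$ are Lipschitz on $X$. The set $NE$ of Nash equilibria is the common zero set of $r^1,\dots,r^k$.

## 3 Continuous-Time Best-Response Dynamics

A *best-response trajectory* is a locally absolutely continuous path $(x_t)_{t\ge0}$ in $X$ such that, for almost every $t$,
$$\dot x_t=g_t-x_t, \tag{3.1}$$
where each $g_t^i$ is a probability distribution on $BR^i(x_t)$. Ties may be broken in any way, and $x_0$ is arbitrary.

**Theorem 3.1.** *Let $\Gamma$ be a finite generic game of perfect information, possibly with chance moves, and let $(x_t)_{t\ge0}$ be a best-response trajectory. There is a connected set $C$ of Nash equilibria, all with the same outcome $\rho$, such that*
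$$d(x_t,C)\to0 .$$
*Moreover, $\rho$ is the outcome of a pure profile, the outcome of $x_t$ is $\rho+O(e^{-t})$, and $r^i(x_t)=O(e^{-t})$ for every player $i$. The implied constants may depend on the trajectory.*

**Remark 1:** The set $C$ lies in one Nash equilibrium component, whether a component is understood as a connected component of $NE$ or as the set of equilibria with a given outcome.

**Remark 2:** If $(z_s)_{s\ge s_0}$, with $s_0>0$, is a continuous-time fictitious play, that is, $\dot z_s=(g_s-z_s)/s$, then $x_t=z_{s_0e^t}$ is a best-response trajectory. So the theorem covers that process too, with $O(1/s)$ in place of $O(e^{-t})$.

### 3.1 Notations and preliminary results

Fix a trajectory. Define the *weight* of $b\in B^i$ by
$$w_t^i(b)=e^t x_t^i(b).$$
The weights of each player sum to $e^t$, and (3.1) says that $\dot w_t=e^tg_t$. This gives two properties.

**(W1)** Every weight is nondecreasing, and $\|x_s-x_t\|\le|s-t|$.

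**(W2)** If $w^i_{t'}(b)>w^i_t(b)$, then $b\in BR^i(x_s)$ for some $s\in[t,t']$.

Call a strategy *persistent* if its weight tends to infinity. Let $P^i$ be the set of persistent strategies of player $i$, and put $P=\prod_iP^i$. Each $P^i$ is nonempty, since the total weight is unbounded. By (W2), a persistent strategy is a best response at arbitrarily late times.

By (W1), every other weight increases to a finite limit. Let $M$ be the sum of these limits over all players. Then
$$\sum_i x_t^i(B^i\setminus P^i)\le Me^{-t}\qquad\text{for all }t\ge0. \tag{3.2}$$

### 3.2 Proof of Theorem 3.1

**Lemma 3.2.** *All profiles in $P$ have the same outcome.*

*Proof.* We show by backward induction on $n$ that all profiles in $P$ that reach $n$ induce the same outcome in $\Gamma_n$. At the root, this is the lemma. The claim is trivial at a terminal node. At a chance node it follows from the induction hypothesis, because a profile that reaches $n$ reaches all its immediate successors.

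Let $n$ belong to player $i$. By the induction hypothesis, the outcome in $\Gamma_n$ of a profile in $P$ that reaches $n$ depends only on its move at $n$. So suppose, for a contradiction, that $b,c\in P$ both reach $n$ and make different moves there. Let $\beta$ and $\gamma$ be the expected payoffs of player $i$ in $\Gamma_n$ under $b$ and $c$. Let $\tilde b^i$ follow $c^i$ in $\Gamma_n$ and $b^i$ elsewhere. For a pure profile $a^{-i}$ of the other players, put
$$D(a^{-i})=u^i(\tilde b^i,a^{-i})-u^i(b^i,a^{-i}).$$
Let $A^j$ be the set of strategies of player $j$ that allow $n$. Then
$$D(a^{-i})=\begin{cases}0&\text{if }a^j\notin A^j\text{ for some }j\ne i,\\ p_n(\gamma-\beta)&\text{if }a^j\in A^j\cap P^j\text{ for all }j\neq i.\end{cases} \tag{3.3}$$
Indeed, in the first case $\Gamma_n$ is not reached. In the second, $(b^i,a^{-i})$ and $(c^i,a^{-i})$ lie in $P$, reach $n$, and move there as $b$ and $c$ do. They therefore give player $i$ the payoffs $\beta$ and $\gamma$ in $\Gamma_n$.

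The profiles $(\tilde b^i,b^{-i})$ and $b$ have different outcomes, so genericity gives $D(b^{-i})\neq0$. Hence $\gamma\ne\beta$. Interchanging $b$ and $c$ if necessary, we may assume that $\gamma>\beta$.

For $j\ne i$, the set $A^j$ contains the persistent strategy $b^j$. Thus $x_t^j(A^j)>0$ for large $t$, and by (3.2),
$$\frac{x_t^j(A^j\setminus P^j)}{x_t^j(A^j)}\le\frac{M}{w_t^j(b^j)}\longrightarrow0. \tag{3.4}$$
Draw the strategies $a^j$, $j\ne i$, independently from $x_t^j$, and condition on the event that all of them allow $n$. By (3.4), the conditional probability that all are persistent tends to one. Since $D$ is bounded, (3.3) gives
$$\frac{u^i(\tilde b^i,x_t^{-i})-u^i(b^i,x_t^{-i})}{\prod_{j\ne i}x_t^j(A^j)}
=\mathbb E\left[D(a^{-i})\mid a^j\in A^j\text{ for all }j\ne i\right]\longrightarrow p_n(\gamma-\beta)>0.$$
So from some time on, $b^i$ is never a best response. This contradicts its persistence. □

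*Proof of Theorem 3.1.* Let $\rho$ be the common outcome of the profiles in $P$, and let $v^i$ be the payoff it gives to player $i$. By (3.2), the outcome of $x_t$ is $\rho+O(e^{-t})$, and
$$u^i(x_t)=v^i+O(e^{-t}),\qquad u^i(b,x_t^{-i})=v^i+O(e^{-t})\quad\text{for all }b\in P^i. \tag{3.5}$$

Fix $i$ and $t$, and put $t'=\ln(e^t+M+1)$. Between $t$ and $t'$ the total weight of player $i$ grows by $M+1$, of which at most $M$ goes to non-persistent strategies. By (W2), some $b\in P^i$ is therefore a best response at some time $s\in[t,t']$. By (3.5),
$$r^i(x_s)=u^i(b,x_s^{-i})-u^i(x_s)=O(e^{-t}).$$
Also $\|x_s-x_t\|\le t'-t\le(M+1)e^{-t}$. Since $r^i$ is Lipschitz, $r^i(x_t)=O(e^{-t})$.

It follows that the limit set $C=\bigcap_{T\ge0}\overline{\{x_t:t\ge T\}}$ consists of Nash equilibria with outcome $\rho$. As a nested intersection of nonempty compact connected sets, $C$ is nonempty and connected. By compactness of $X$, $d(x_t,C)\to0$. □

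**Comment 1:** The set $C$ need not be a single equilibrium. See the game in Figure 2 of Xu (2013).

**Comment 2:** Inequality (3.4) is the reason for using weights. Time of use does not by itself control such ratios. For example, suppose that a player uses $b$ on the intervals $[m^2,m^2+1]$, uses $c$ on the intervals $[m^2+m,m^2+m+2^{-m}]$, for $m\ge2$, and uses a third strategy otherwise. Then $b$ is used for an infinite time and $c$ for a finite time, yet $x_t(c)/x_t(b)$ is unbounded.

## 4 Approximate Best-Response Dynamics

We measure the error in a response by the payoff it loses.

**Definition 4.1.** *For $\mu>0$, a $\mu$-trajectory is a locally absolutely continuous path in $X$ that, for almost every $t$, satisfies (3.1) with $g_t\in X$ and*
$$u^i(g_t^i,x_t^{-i})\ge\max_{b\in B^i}u^i(b,x_t^{-i})-\mu\qquad\text{for all }i.$$

Let $K>0$ be a common Lipschitz constant of the payoff functions on $X$. In a $\mu$-dynamic in the sense of Xu (2013, Definition 4.1), each player responds optimally to some state within distance $\mu$ of $x_t$. Such a response loses at most $2K\mu$ against $x_t$, so every such dynamic is a $2K\mu$-trajectory.

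**Theorem 4.2.** *Let $\Gamma$ be a finite generic game of perfect information, possibly with chance moves. For every $\epsilon>0$ there are $\mu>0$ and $T_0>0$ such that every $\mu$-trajectory, from any initial state, satisfies*
$$\frac1T\int_0^T\mathbb 1_{\{t:\,x_t\in NE[\epsilon]\}}\,dt\ge1-\epsilon\qquad\text{for all }T\ge T_0 .$$

The proof is in Appendix A.1.

**Remark:** This contains Xu's Theorem 4.2, which assumes an interior trajectory and no chance moves. Letting $T\to\infty$ gives Xu's Theorem 4.3, with the limit there read as a lower limit.

## 5 Further Comments

1. Xu (2013, Section 6) conjectures that the conclusion of Theorem 4.2 holds in the long run for a trembling-hand dynamic, in which each $g_t^i$ lies within distance $\mu$ of a best response to the true state. Such a path is a $K\mu$-trajectory, so Theorem 4.2 confirms the conjecture.

2. The distance from a best-response trajectory to its limiting component also decays exponentially. We derive this from Theorem 3.1 in Appendix A.2. It is the only place where we use results beyond elementary analysis.

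3. We have not addressed which component is selected. In particular, Xu's additional results on the backward-induction equilibrium are outside the scope of this paper.

## A Appendix

### A.1 Proof of Theorem 4.2

**Lemma A.1.** *For each integer $m\ge1$, let $x^{(m)}$ be a $1/m$-trajectory. Some subsequence converges, uniformly on bounded intervals, to a best-response trajectory.*

*Proof.* Every $x^{(m)}$ satisfies (W1). By the Arzelà–Ascoli theorem, a subsequence converges uniformly on bounded intervals to a path $x$, which also satisfies (W1). Hence $g_t:=\dot x_t+x_t=e^{-t}\dot w_t$ exists and lies in $X$ for almost every $t>0$.

Fix such a $t$, and suppose that $b\notin BR^i(x_t)$. There are $\delta>0$ and a bounded open interval $I\ni t$ such that, for all $s\in I$ and all large $m$ in the subsequence, $b$ earns at least $\delta$ less than a best response to $x^{(m)}_s$. By Definition 4.1, the response along $x^{(m)}$ gives $b$ probability at most $1/(\delta m)$ almost everywhere on $I$. So the weight of $b$ along $x^{(m)}$ grows by $O(1/m)$ over $I$. In the limit, the weight of $b$ is constant on $I$, and $g^i_t(b)=0$. □

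*Proof of Theorem 4.2.* Put $f(x)=d(x,NE)\in[0,1]$ and $\eta=\epsilon^2/2$. We claim that there is an integer $m\ge1$ such that every $1/m$-trajectory satisfies
$$\int_0^\tau f(x_t)\,dt\le\eta\tau\qquad\text{for some }\tau\in[1,m]. \tag{A.1}$$
If not, choose for each $m$ a $1/m$-trajectory that violates (A.1). Lemma A.1 then gives a best-response trajectory with $\int_0^\tau f(x_t)\,dt\ge\eta\tau$ for all $\tau\ge1$. This is impossible, since $f(x_t)\to0$ by Theorem 3.1.

Take $\mu=1/m$ and $T_0=m/\eta$. Every tail of a $\mu$-trajectory is again a $\mu$-trajectory. Applying (A.1) repeatedly, we cut $[0,T]$ into consecutive blocks, on each of which $f(x_t)$ has mean at most $\eta$, and a remainder of length at most $m$. For $T\ge T_0$,
$$\int_0^Tf(x_t)\,dt\le\eta T+m\le\epsilon^2T .$$
Hence the set of times in $[0,T]$ with $f(x_t)>\epsilon$ has measure at most $\epsilon T$. □

### A.2 The distance to the component

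We use two results from Bochnak, Coste and Roy (1998, Theorem 2.4.5 and Corollary 2.6.7).

- A semi-algebraic set has finitely many connected components.
- (Łojasiewicz's inequality.) Let $f$ and $h$ be continuous semi-algebraic functions on a compact semi-algebraic set, with $h^{-1}(0)\subseteq f^{-1}(0)$. Then $|f|^N\le L|h|$ on that set for some integer $N\ge1$ and some constant $L$.

Apply the inequality on $X$ with $f=d(\cdot,NE)$ and $h=\sum_ir^i$. By Theorem 3.1,
$$d(x_t,NE)=O(e^{-t/N}),$$
where $N$ depends only on the game. The connected components of $NE$ are compact and finite in number, so they lie at positive distances from each other. For large $t$, every equilibrium nearest to $x_t$ therefore belongs to the component that contains $C$. The distance from $x_t$ to that component is thus $O(e^{-t/N})$.
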